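# An Upper Critical Sampling Rate for Ensemble Filters with Poisson-Sampled Observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the vanilla ensemble filter (perturbed observations, no inflation) with $M$ particles, for a controllable and observable linear stochastic system observed at Poisson times of rate $\lambda$. We show that sampling too fast can make this filter diverge, even for a stable signal, and we locate the transition. Let $\lambda,M\to\infty$ with $\lambda^{1/(2r)}/M$ convergent, where $r$ is the smallest relative degree. The roots of an explicit polynomial then decide the long-time behaviour, except in borderline positions. Either the mean square error stays bounded, and we identify its limit, or every moment of the error diverges exponentially. For square invertible systems with a right-half-plane zero and no imaginary zero, this gives a critical rate of order $M^{2r}$ with an explicit constant. When the first Markov parameter is injective, we also give a divergence criterion for $\lambda\gg M^2$, which covers every fixed $M\ge2$. For the example of Tanwani and Yufereva (2024), the upper critical rate is asymptotic to $c_*M^2$ with $c_*\approx6.73$.

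## 1. Introduction

Filtering reconstructs the state of a dynamical system from noisy measurements. For linear Gaussian models, the optimal estimator requires the solution of a Riccati equation (Kalman and Bucy, 1961). Ensemble filters replace this solution by the sample covariance of a family of particles (Evensen, 1994). In the *vanilla* version, each particle carries its own copies of the process and measurement noises (Burgers et al., 1998).

The long-time theory of these filters mostly fixes the model and lets the number of particles grow. In continuous time it starts with Del Moral and Tugaut (2018) and is surveyed by Bishop and Del Moral (2023). In discrete time, Del Moral et al. (2026) prove time-uniform estimates for the multivariate vanilla filter, and Cheng et al. (2026) treat square-root filters without process noise. These results do not determine how the ensemble size must depend on the observation rate.

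That rate is central to estimation over networks, where measurements arrive at random times. An unstable signal can be tracked only above a critical arrival rate (Sinopoli et al., 2004; Park and Sahai, 2013). For Poisson sampling, Tanwani and Yufereva (2020) give conditions for bounded error covariance. Tanwani and Yufereva (2024) then introduce the vanilla filter in this setting. They study scalar systems, under an inequality on the rate that is vacuous for a stable signal. They leave open the higher-dimensional case and ask for a better understanding of the admissible rates.

The data assimilation literature suggests that more observations need not help an ensemble. One update underestimates the covariance by a term of order $1/M$ (van Leeuwen, 1999; Sacher and Bartello, 2008). Hotta and Ota (2020) argue that the ensemble size limits the information that can be assimilated. Kelly et al. (2015) prove catastrophic divergence in a nonlinear example, by a different mechanism.

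Our objective is to show that in higher dimension the admissible rates can have an *upper* edge, and to compute it. At high rates, the small biases of many updates add up to a uniform damping of the ensemble. The filter then computes the gain for the drift $A-\frac\kappa2I$ instead of $A$, where $\kappa$ is proportional to $\lambda^{1/(2r)}/M$. Whether this gain stabilizes the true error depends on the zeros of the transfer function, or on their analogue for nonsquare systems. We know of no earlier result that locates such a threshold.

We use two classical tools: the asymptotics of optimal closed-loop poles (Kwakernaak and Sivan, 1972), and the linearization of the Riccati flow through its extremal equilibria (see Willems, 1971). The main work is to average the ensemble fluctuations in these coordinates and to control them uniformly in time.

## 2. Problem Setup

### 2.1 System class

The state $x_t\in\mathbb R^n$ satisfies
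$$dx_t=Ax_t\,dt+G\,d\omega_t,$$
where $\omega$ is a standard Wiener process in $\mathbb R^m$. Put $R=GG^\top$. We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the operator norm, and $\|\cdot\|_q$ for the $L^q$ norm.

### 2.2 Measurement process

At each jump time of a Poisson process $N_t$ of intensity $\lambda$, one receives
$$y=Cx+\nu\in\mathbb R^p,\qquad \nu\sim\mathcal N(0,V),\quad V>0 .$$
The noises, the sampling process and the initial data are independent. **Throughout, $(A,G)$ is controllable and $(A,C)$ is observable.**

### 2.3 Optimal filter

The optimal error cannot increase with $\lambda$, since samples may be discarded. It is also bounded for large $\lambda$. Indeed, if $A-K_0C$ is Hurwitz, the observer with jump gain $K_0/\lambda$ has error second moment $\Gamma^0$ satisfying
$$\dot\Gamma^0=(A-K_0C)\Gamma^0+\Gamma^0(A-K_0C)^\top+R+\lambda^{-1}K_0(C\Gamma^0C^\top+V)K_0^\top, \tag{1}$$
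and this linear equation is stable for large $\lambda$.

## 3. Ensemble Filters and the Critical Sampling Rate

### 3.1 Ensemble filter

Following Tanwani and Yufereva (2024), the particles $S^1,\dots,S^M$ satisfy
$$dS^i_t=AS^i_t\,dt+G\,d\omega^i_t+K_{t-}(y_t-CS^i_{t-}-\nu^i_t)\,dN_t,\qquad K=QC^\top(CQC^\top+V)^{-1}.$$
Here $\omega^i,\nu^i$ are independent copies of $\omega,\nu$, and
$$\widehat S=\frac1M\sum_iS^i,\qquad Q=\frac1M\sum_i(S^i-\widehat S)(S^i-\widehat S)^\top .$$
The initial state and particles have finite moments of all orders. The error is $e_t=\widehat S_t-x_t$.

The Kalman gain minimizes the updated covariance, so $\mathbb EQ_t$ is dominated by a solution of (1). Thus $\mathbb EQ_t$ is bounded for all large $\lambda$, and it gives no warning of the divergence proved below.

### 3.2 A shifted Riccati equation

Let $H(s)=V^{-1/2}C(sI-A)^{-1}G$ and $\chi(s)=\det(sI-A)$. Let $r\ge1$ be the least integer with $CA^{r-1}G\ne0$. With $\sigma_i$ the singular values of $V^{-1/2}CA^{r-1}G$, set
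$$\sigma=\frac{1}{\sin(\pi/2r)}\sum_i\sigma_i^{1/r}.$$
For $\kappa\ge0$, define
$$\mathcal P_\kappa(s)=\chi(s)\chi(\kappa-s)\sum_g g(s)\,g(\kappa-s),$$
where $g$ runs over the minors of $H$ whose order equals the normal rank of $H$. Each $\chi g$ is a polynomial. On the line $\operatorname{Re}s=\kappa/2$ we have $\mathcal P_\kappa=\sum_g|\chi g|^2$, so $\mathcal P_\kappa$ is a nonzero polynomial. Its roots are symmetric about that line. Put
$$\ell(\kappa)=\max\{\operatorname{Re}s:\ \mathcal P_\kappa(s)=0,\ \operatorname{Re}s\le\kappa/2\},\qquad\max\emptyset=-\infty .$$

Finally, let $\Lambda=\lambda C^\top V^{-1}C$ and $A_\kappa=A-\frac\kappa2I$. Let $P$ and $\Pi$ be the positive definite solutions of
$$A_\kappa P+PA_\kappa^\top+R-P\Lambda P=0,\qquad -A_\kappa\Pi-\Pi A_\kappa^\top+R-\Pi\Lambda\Pi=0, \tag{2}$$
and put $\widehat A=A-P\Lambda$.

### 3.3 Main results

We consider sequences of pairs $(\lambda,M)$. "Eventually" means for all but finitely many terms. The filter *diverges at rate $\ell$* along a sequence if, for every $q>0$ and $\ell'<\ell$, eventually
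$$\limsup_{t\to\infty}\frac1t\log\mathbb E|e_t|^q\ge q\ell' .$$

**Theorem 1.** *Let $\lambda\to\infty$ and $M\to\infty$ with $\sigma\lambda^{1/(2r)}/M\to\kappa\in[0,\infty)$.*

*(a) If $\ell(\kappa)<0$, then eventually $\sup_t\mathbb E|e_t|^2<\infty$. Moreover, with $U=\int_0^\infty e^{\widehat At}Pe^{\widehat A^\top t}dt$,*
$$\limsup_{t\to\infty}\Big(\mathbb E|Q_t-P|+\big|\mathbb E[e_te_t^\top]-P-2\kappa U\big|\Big)\longrightarrow0 . \tag{3}$$

*(b) If $0<\ell(\kappa)<\kappa/2$, then the filter diverges at rate $\ell(\kappa)$.*

The hypothesis of (a) says that $\mathcal P_\kappa$ has no root in the strip $0\le\operatorname{Re}s\le\kappa$. The ensemble then understates its error by $2\kappa U$. We prove (3) in coordinates where $P+\Pi=I$, which is stronger because $P+\Pi$ is bounded.

The only cases left out are $\ell(\kappa)=0$ and $\ell(\kappa)=\kappa/2$. The latter requires a common root of all the $\chi g$ with real part $\kappa/2$, so it occurs for finitely many $\kappa$.

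The second theorem concerns $\kappa=\infty$ and allows $M$ to be fixed.

**Theorem 2.** *Assume that $CG$ has rank $m$. Suppose that the polynomial*
$$\mathcal P_\infty(s)=\chi(s)\det\big[(V^{-1/2}CG)^\top H(s)\big]$$
*has a root with positive real part, and let $\ell(\infty)$ be the largest real part of a root. Then the filter diverges at rate $\ell(\infty)$ along every sequence with $M\ge2$ and $\lambda/M^2\to\infty$.*

For square invertible systems, $\mathcal P_\kappa(s)=(\chi\det H)(s)\,(\chi\det H)(\kappa-s)$. Theorem 1 therefore takes the following form.

**Corollary 3.** *Let $m=p$ and $\det H\not\equiv0$. Assume that no zero of the system (root of $\chi\det H$) lies on the imaginary axis, and that some zero has positive real part. Let $z_*$ be the smallest positive real part of a zero. Along the sequences of Theorem 1, the mean square error is eventually bounded if $\kappa<z_*$. The filter diverges at a positive rate if $\kappa>z_*$ and no zero has real part $\kappa/2$. In this sense the upper critical rate is*
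$$\lambda_+(M)=(z_*M/\sigma)^{2r}.$$

For instance, $H(s)=(s-1)/(s+1)^2$ has a stable signal, and $\lambda_+(M)=M^2$.

### 3.4 An academic example

Tanwani and Yufereva (2024) simulate the system
$$A=\begin{bmatrix}0&3&1\\2&-2&1\\-2&1&-3\end{bmatrix},\quad G=\frac12\begin{bmatrix}1\\1\\1\end{bmatrix},\quad C=\begin{bmatrix}1&-1&2\\1&0&1\end{bmatrix},\quad V=\begin{bmatrix}0.5&0.1\\0.1&0.5\end{bmatrix}$$
with $\lambda\le10$ and $M\in\{10,20\}$. Put $\kappa_*=(15+\sqrt{132385})/80$ and $c_*=\frac3{10}\kappa_*^2\approx6.73$.

**Corollary 4.** *For this system and each $\varepsilon>0$, there are $M_0,\lambda_0$ such that, for $M\ge M_0$, the mean square error is bounded if $\lambda_0\le\lambda\le(c_*-\varepsilon)M^2$, and diverges exponentially if $\lambda\ge(c_*+\varepsilon)M^2$. For each fixed $M\ge2$, the filter diverges at rate $(\sqrt{385}-15)/8\approx0.58$ as $\lambda\to\infty$.*

*Proof.* The system is controllable and observable, with $r=1$, $\sigma^2=10/3$ and $\chi=s^3+5s^2+s-10$. Moreover
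$$2\chi(s)\,C(sI-A)^{-1}G=(2s^2+5s-16,\ \ 2s^2+10s+6)^\top .$$
The sum and difference of these entries are $g_1=4s^2+15s-10$ and $g_2=5s+22$. Thus $\mathcal P_\infty$ is proportional to $g_1$. With $w=s(\kappa-s)$, the polynomial $\mathcal P_\kappa$ is proportional to
$$2g_1(s)g_1(\kappa-s)+3g_2(s)g_2(\kappa-s)=32w^2+(120\kappa+685)w+1652+30\kappa-80\kappa^2 .$$
Both roots $w$ are real, and the constant term vanishes at $\kappa_*$.

For $\kappa<\kappa_*$ both roots are negative, so every root $s$ is real and outside $[0,\kappa]$. For $\kappa>\kappa_*$ one root $w$ is positive. It is less than $\kappa^2/4$ because $g_1,g_2$ are coprime, so $0<\ell(\kappa)<\kappa/2$.

A sequence of counterexamples would have a subsequence along which $\sigma\sqrt\lambda/M$ converges in $[0,\infty]\setminus\{\kappa_*\}$. This contradicts Theorem 1 or 2. The last assertion is Theorem 2. ∎

## 4. Analysis of Ensemble Filters

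We replace $C$ by $V^{-1/2}C$, so that $V=I$. It suffices to prove each conclusion along some further subsequence of any subsequence, so we extract subsequences freely. The symbol $o(1)$ refers to the sequence. Constants $c$ may depend on fixed exponents, but not on $(\lambda,M)$.

### 4.1 Evolution of the empirical covariance and the error

Multiply $M^{-1/2}[S^1,\dots,S^M]$ on the right by an orthonormal basis of $(1,\dots,1)^\perp$. This gives $Z\in\mathbb R^{n\times(M-1)}$ with $Q=ZZ^\top$. Put
$$D=I+CQC^\top,\qquad B=I-KC,\qquad Q^a=Q-KDK^\top=BQB^\top+KK^\top .$$
Between arrivals and at arrivals, respectively,
$$dZ=AZ\,dt+M^{-1/2}G\,d\widetilde\omega,\qquad Z^+=BZ+M^{-1/2}K\Xi .$$
Here $\widetilde\omega$ is a standard matrix Wiener process and $\Xi$ is a standard Gaussian matrix, each with $M-1$ columns.

The error is driven by $\omega,\nu$ and the averages of the particle noises, which are independent of $\widetilde\omega,\Xi$. Given the initial data and $(N,\widetilde\omega,\Xi)$, it is therefore Gaussian. Its conditional second moment $\Gamma$ satisfies
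$$\dot\Gamma=A\Gamma+\Gamma A^\top+(1+\tfrac1M)R,\qquad\Gamma^+=B\Gamma B^\top+(1+\tfrac1M)KK^\top .$$
Let $\Phi_t$ be the transition matrix: $\dot\Phi=A\Phi$, $\Phi^+=B\Phi$, $\Phi_0=I$. With $Y=\Gamma-Q$,
$$\begin{aligned}dQ&=(AQ+QA^\top+R-R/M)\,dt+d\zeta,&\qquad Q^+&=Q^a+\Delta,\\ dY&=(AY+YA^\top+2R/M)\,dt-d\zeta,& Y^+&=BYB^\top+KK^\top/M-\Delta,\end{aligned}\tag{4}$$
where
$$\begin{aligned}d\zeta&=M^{-1/2}(G\,d\widetilde\omega\,Z^\top+Z\,d\widetilde\omega^\top G^\top),\\ \Delta&=M^{-1/2}(K\Xi Z^\top B^\top+BZ\Xi^\top K^\top)+K(\Xi\Xi^\top/M-I)K^\top .\end{aligned}$$

We split (4) into three parts:

- The *flow* is the differential equation without $\zeta$ and the terms in $R/M$.
- The *Kalman step* is $(Q,Y)\mapsto(Q^a,BYB^\top)$. Values after this step carry a superscript $a$.
- The *ensemble noise* is everything else.

### 4.2 Linearizing coordinates

Until Section 4.6, the sequence is as in Theorem 1. Put $F=\widehat A-\frac\kappa2I$, which is Hurwitz, and $\theta=\operatorname{tr}(\Lambda P)$. The next lemma is proved in Appendix A.

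**Lemma 5.** *As $\lambda\to\infty$, we have $\theta\sim\sigma\lambda^{1/(2r)}$, and the spectral abscissa of $\widehat A$ tends to $\ell(\kappa)$. The eigenvalues of $F/\theta$ converge, each to zero or to a point of the open left half-plane. Also $P+\Pi\le cI$ and $\Pi\ge I/(c\lambda)$.*

**From now on we use coordinates in which $P+\Pi=I$.** The filter commutes with linear changes of coordinates, and the bound $\Pi\ge I/(c\lambda)$ persists. Subtracting the equations (2) gives $A_\kappa+A_\kappa^\top=P\Lambda-\Lambda\Pi$. Hence
$$F=-(A_\kappa+\Pi\Lambda)^\top,\qquad F+F^\top=-\Lambda . \tag{5}$$
In particular $\|e^{Ft}\|\le1$. We may thus assume that $e^{\widehat A}$ converges, and its limit has spectral radius $e^{\ell(\kappa)}$. It follows that, for each $\ell'>\ell(\kappa)$, eventually
$$\|e^{\widehat At}\|\le ce^{\ell't}\qquad(t\ge0). \tag{6}$$
The number $h=|C|^2$ satisfies $\lambda h=-2\operatorname{tr}F=2\theta+O(1)$. Therefore
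$$h\to0,\qquad\lambda h^2=O(1),\qquad\lambda h=O(M),\qquad\theta/M\to\kappa . \tag{7}$$

Define
$$X=Q+\Pi,\quad\Omega=X^{-1},\quad\Psi=\Omega Y\Omega,\quad\Sigma=R+Q\Lambda Q,\quad J=\Omega QC^\top,\quad L=\Omega\Pi C^\top=C^\top-J .$$
Substituting $Q=X-\Pi$ and using (2) and (5), we get
$$-\Omega(A_\kappa Q+QA_\kappa^\top+R-Q\Lambda Q)\Omega=F\Omega+\Omega F^\top+\Lambda . \tag{8}$$
Along the flow, we consequently have
$$\begin{aligned}\dot\Omega&=F(\Omega-I)+(\Omega-I)F^\top-\kappa\Omega Q\Omega-\lambda JJ^\top\\&=-A^\top\Omega-\Omega A+\kappa\Omega\Pi\Omega-\lambda LL^\top,\\ \dot\Psi&=(\widehat A-\kappa\Omega Q+\lambda JC\Pi)\Psi+\Psi(\widehat A-\kappa\Omega Q+\lambda JC\Pi)^\top .\end{aligned}\tag{9}$$

The next lemma describes one arrival. It uses only $0<\Pi\le I$.

**Lemma 6.** *Let $D_0=I+C\Pi J$, $k=\operatorname{tr}(K^\top\Omega^aK)$ and $\widehat\Delta=(\Omega^a)^{1/2}\Delta(\Omega^a)^{1/2}$. Then $I\le D_0\le(1+h)I$, $D_0\le D$, $L^\top XL\le hI$, and*
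$$\begin{gathered}\Omega^a=\Omega+JD_0^{-1}J^\top,\qquad\Omega^aK=JD_0^{-1},\qquad\Omega^aB=\Omega-JD_0^{-1}L^\top,\\ B^\top\Omega^aB=\Omega+LD_0^{-1}L^\top-C^\top D^{-1}C,\qquad k=\operatorname{tr}(D_0^{-1}-D^{-1})\le p .\end{gathered}\tag{10}$$
*For each $q$ and all large $M$, uniformly in $Z$,*
$$|\mathbb E\widehat\Delta|\le k/M,\qquad\|\widehat\Delta\|_q\le c\sqrt{k/M},\qquad\|(I+\widehat\Delta)^{-1}\|_q\le c . \tag{11}$$

*Proof.* The inequalities follow from $0\le\Pi\Omega\Pi\le\Pi\le I$ and $D-D_0=J^\top XJ$. The first identity is Woodbury's formula. The others follow from it and from $J^\top K=(D-D_0)D^{-1}$.

The first two bounds in (11) follow from the formula for $\Delta$, since $|(\Omega^a)^{1/2}BZ|^2\le n$.

For the last bound, rotate the columns so that only the first $n$ columns of $Z$ are nonzero, and split $\Xi/\sqrt M=(\Xi_1,\Xi_2)$ accordingly. Let $s_0$ be the smallest singular value of $\Xi_2$. For every vector $v$,
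$$|K^\top v|\le s_0^{-1}|Z^{+\top}v|,\qquad|Z^\top B^\top v|\le|Z^{+\top}v|+|\Xi_1|\,|K^\top v| .$$
Hence $X^a\le\big(1+(1+|\Xi_1|)/s_0\big)^2X^+$. Finally, $s_0^{-2}\le\operatorname{tr}(\Xi_2\Xi_2^\top)^{-1}$. Each diagonal entry of this inverse is $M$ divided by a chi-square variable with $M-n-p$ degrees of freedom, so each of its moments is bounded for large $M$. ∎

### 4.3 Convergence on bounded time intervals

**Proposition 7.** *Fix $T$ and $b$. Let*
$$\begin{aligned}\overline\Omega_t&=I+e^{Ft}(\Omega_0-I)e^{F^\top t},\\ \overline\Psi_t&=e^{\widehat At}\Psi_0e^{\widehat A^\top t}+2\kappa\int_0^te^{\widehat A(t-u)}(\overline\Omega_u-\overline\Omega_u\Pi\overline\Omega_u)e^{\widehat A^\top(t-u)}du .\end{aligned}$$
*Uniformly over deterministic initial states with $|X_0|,|\Omega_0|\le b$ and arbitrary symmetric $Y_0$,*
$$\sup_{t\le T}\Big(|\Omega_t-\overline\Omega_t|+\frac{|\Psi_t-\overline\Psi_t|}{1+|Y_0|}\Big)\to0\quad\text{in probability.}$$

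*Proof.* Both $\Psi_t$ and $\overline\Psi_t$ are affine in $Y_0$, so we may assume $|Y_0|\le1$. Since $e^{Ft}$ is a contraction, $\overline\Omega_t$, its inverse and $\overline\Psi_t$ are bounded on $[0,T]$. Choose $b'$ so that these trajectories stay well inside $\mathcal K=\{|X|,|\Omega|,|\Psi|\le b'\}$. Let $\tau$ be the exit time of the process from $\mathcal K$.

*Step 1: slow and fast directions.* In a Schur basis of $F$, (5) bounds the off-diagonal entries by $|\Lambda|$, and Lemma 5 bounds the diagonal. So $F=O(\theta)$. Also $R+P\Lambda P=-(FP+PF^\top)$ has trace $\theta$. We may therefore assume that
$$F/\theta\to F_0,\qquad\Lambda/\theta\to\Lambda_0,\qquad P\to P_0,\qquad(R+P\Lambda P)/\theta\to\Sigma_0,$$
with $\operatorname{tr}\Sigma_0=1$.

Since $F_0+F_0^\top\le0$, we have $\ker F_0=\ker F_0^\top$. Call this space *slow* and its orthogonal complement *fast*, with projections $E_s$ and $E_f$. The matrices $\Lambda_0$ and $\Sigma_0=-(F_0P_0+P_0F_0^\top)$ are positive semidefinite, and their quadratic forms vanish on the slow space. So they annihilate it. It follows that $F_0P_0E_s=0$, so $P_0$ is block diagonal.

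By Lemma 5, $F_0$ is Hurwitz on the fast space. For fixed $t,u>0$, eventually $\|e^{Ft}E_f\|\le\|e^{Fu/\theta}E_f\|$. Passing to the limit, letting $u\to\infty$, and arguing in the same way on the left, we get
$$\|e^{Ft}E_f\|+\|E_fe^{Ft}\|\to0\qquad(t>0). \tag{12}$$

*Step 2: the generator.* View $\varphi=(\Omega-I,\Psi)$ as a function of $(Q,Y)$. Matrix products act on each component. Up to time $\tau$, write
$$d\varphi=(F\varphi+\varphi F^\top+\beta)\,dt+d\mathfrak m,$$
where $\mathfrak m$ is a martingale. By (9) and (10),
$$\beta=\big(-\kappa\Omega Q\Omega,\ \ \kappa\Psi-\kappa\Omega Q\Psi-\kappa\Psi Q\Omega\big)+\beta^K+\beta^E . \tag{13}$$

Here $\beta^K$ is what remains of $\lambda(\varphi^a-\varphi)$ after its first-order part cancels the terms containing $J$ in (9). Each remaining term has a factor $J$ on the left or $J^\top$ on the right, multiplied by $O(\lambda h^{3/2})$. On $\mathcal K$ we have $J=O(\sqrt h)$. So (7) gives
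$$\beta^K=O(1),\qquad E_s\beta^KE_s=O(|E_sJ|/\sqrt h).$$
The Kalman step itself is $O(h)$, and its slow block is $O(\sqrt h\,|E_sJ|)$.

The term $\beta^E$ comes from the ensemble noise. Itô's formula between arrivals and Taylor's formula at arrivals give
$$\beta^E=\frac1M\Big\{\nabla\varphi\cdot(-\Sigma,2\Sigma)+\tfrac12\mathbb E\,\nabla^2\varphi\big[(\xi,-\xi),(\xi,-\xi)\big]\Big\}+o(1), \tag{14}$$
where $\xi=Q^{1/2}\Xi_0\Sigma^{1/2}+\Sigma^{1/2}\Xi_0^\top Q^{1/2}$ and $\Xi_0$ is a standard Gaussian $n\times n$ matrix. Indeed, by (11) the Taylor remainder contributes $O(\lambda(h/M)^{3/2})=o(1)$. The retained terms are $O(\lambda h/M)=O(1)$. In them we may therefore replace $K$ by $QC^\top$ and $B$ by $I$, and drop the last term of $\Delta$ from the quadratic part.

Thus $\beta$ and the variance rate of $\mathfrak m$ are bounded on $\mathcal K$. Also $\lambda\mathbb E|\varphi^+-\varphi|^4=O(\lambda(h^2+h/M)^2)\to0$.

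*Step 3: cancellation on the slow space.* Put $\overline\beta=(0,\ \kappa\Psi+2\kappa\Omega Q\Omega)$. We claim that, along any sequence of states in $\mathcal K$ with $E_f\varphi\to0$, both $E_s(\beta-\overline\beta)E_s$ and the variance rate of $E_s\mathfrak mE_s$ tend to zero.

Pass to a limit point. There $\Omega=\operatorname{diag}(\Omega_s,I)$, $\Psi=\operatorname{diag}(\Psi_s,0)$, $Q$ is block diagonal, and $\Sigma/\theta\to\Sigma_0$. We have
$$|E_sJ|^2/h=\operatorname{tr}(E_s\Omega Q\Lambda Q\Omega E_s)/\operatorname{tr}\Lambda\to0,$$
so the Kalman step contributes nothing.

The limit of $\xi/\sqrt\theta$ has zero slow block. Its slow–fast block $\xi_{sf}$ satisfies $\mathbb E\xi_{sf}\xi_{sf}^\top=Q_s\operatorname{tr}\Sigma_0=Q_s$. All first-order terms therefore have zero slow block, which proves the claim about the variance. The second-order variations of $\Omega$ and $\Psi$ are
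$$\Omega\xi\Omega\xi\Omega\qquad\text{and}\qquad\Omega\xi\Omega\xi\Psi+\Psi\xi\Omega\xi\Omega+\Omega\xi\Psi\xi\Omega+2\Omega\xi\Omega\xi\Omega .$$
Since $\theta/M\to\kappa$, the slow block of (14) tends to
$$\kappa\big(\Omega_sQ_s\Omega_s,\ \ \Omega_sQ_s\Psi_s+\Psi_sQ_s\Omega_s+2\Omega_sQ_s\Omega_s\big).$$
Inserting this in (13) proves the claim.

*Step 4: averaging.* Variation of constants, (12) and dominated convergence give $\mathbb E[|E_f\varphi_t|^2;t<\tau]\to0$ for each $t>0$. Stop $\mathfrak m$ at $\tau$, and let $\varepsilon_t$ solve
$$d\varepsilon=\big(F\varepsilon+\varepsilon F^\top+(\beta-\overline\beta)1_{t<\tau}\big)dt+d\mathfrak m,\qquad\varepsilon_0=0 .$$
Step 3 controls the slow block of the forcing, and (12) controls the other blocks. Hence $\mathbb E|\varepsilon_t|^2\to0$ boundedly on $[0,T]$.

By (5), for $u<t$,
$$|\varepsilon_t|^2\le|\varepsilon_u|^2+c\int_u^t|\varepsilon|+2\int_u^t\langle\varepsilon_-,d\mathfrak m\rangle+[\mathfrak m]_t-[\mathfrak m]_u .$$
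Both integrals tend to zero uniformly in probability. By the fourth-moment bound, the last difference is at most $c(t-u)$ plus a term that does the same. Taking $u$ in a fine fixed grid gives $\sup_{t\le T}|\varepsilon_t|\to0$ in probability.

The pair $(\overline\Omega-I,\overline\Psi)$ solves $\dot\varphi=F\varphi+\varphi F^\top+\overline\beta$, and $\overline\beta$ is Lipschitz on bounded sets. Gronwall's inequality gives the result up to $\tau\wedge T$. The choice of $b'$ then forces $\mathbb P(\tau\le T)\to0$. ∎

### 4.4 Divergence of the error

**Lemma 8.** *Let $T>0$, and let $\Phi_*$ be a matrix of spectral radius $e^{\ell T}$. For each term of a sequence $(\lambda,M)$, let $\mathcal O$ be a set of values of $Z$ with nonempty interior. Let $\Theta$ be a bounded matrix function on $\mathcal O$ with bounded inverse. Suppose that, for every $\delta>0$,*
$$\inf_{Z_0\in\mathcal O}\mathbb P\Big(Z_T\in\mathcal O,\ \min_\pm\big|\Theta(Z_T)\Phi_T\Theta(Z_0)^{-1}\pm\Phi_*\big|\le\delta\Big)\to1 .$$
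*Then the filter diverges at rate $\ell$.*

*Proof.* Fix $\ell''<\ell$. Write $v=v_1+v_2$, where $v_1$ is the spectral component for the eigenvalues of $\Phi_*$ of maximal modulus. In adapted norms and for small $\delta$, every matrix within $\delta$ of $\pm\Phi_*$ preserves the cone $|v_2|\le|v_1|$. On this cone it multiplies $|v_1|$ by at least $e^{\ell''T}$.

If no observation arrives in $[0,1]$, controllability makes $Z_1$ a nondegenerate Gaussian given $Z_0$. It also bounds $\Gamma_1$ below by a positive definite Gramian. So with positive probability this bound holds and $Z_1\in\mathcal O$.

By the Markov property, the displayed event then occurs on each of the next $j$ intervals of length $T$ with probability at least $(1-o(1))^j$. In that case $\operatorname{tr}\Gamma_{1+jT}\ge c'e^{2\ell''jT}$, with $c'>0$ independent of $j$. The error is conditionally Gaussian, so $\mathbb E|e_t|^q$ is at least a positive constant times $\mathbb E(\operatorname{tr}\Gamma_t)^{q/2}$. The growth rate is therefore at least $q\ell''-o(1)$. ∎

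*Proof of Theorem 1(b).* Since $\ell(\kappa)<\kappa/2$, (6) gives an integer $T$ with $\|e^{FT}\|\le\frac12$. Take $\mathcal O=\{|\Omega-I|\le\frac12\}$, $\Theta=\Omega$ and $\Phi_*=\lim e^{\widehat AT}$. By Proposition 7, $Z_T\in\mathcal O$ with probability tending to one.

Put $\widetilde\Phi=\Omega_T\Phi_T\Omega_0^{-1}$. Subtracting the conclusions of Proposition 7 for two values of $Y_0$ gives $\widetilde\Phi\,vv^\top\widetilde\Phi^\top\to\Phi_*vv^\top\Phi_*^\top$ in probability, for every $v$. A matrix that sends each $v$ to $\pm\Phi_*v$ equals $\pm\Phi_*$, because $\mathbb R^n$ is not a union of two proper subspaces. By compactness, $\min_\pm|\widetilde\Phi\pm\Phi_*|\to0$ in probability. Lemma 8 applies. ∎

### 4.5 Boundedness and convergence of the error

Assume $\ell(\kappa)<0$. By (6), $\|e^{Ft}\|\le\|e^{\widehat At}\|\le ce^{-\alpha t}$ for some $\alpha>0$. To control large excursions, define
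$$f_1=1+\operatorname{tr}Q,\qquad f_2=1+|\Omega-I|^2,\qquad f_3=1+\operatorname{tr}(\Omega Y\Omega Y),$$
$$\psi=\log\det X+\operatorname{tr}(\Pi\Omega),\qquad\mu=e^{\psi/M}.$$
Since $\Pi\ge I/(c\lambda)$ and $\log\lambda=o(M)$,
$$1-o(1)\le\mu\le(3f_1)^{n/M}. \tag{15}$$
The following bounds are proved in Appendix B.

**Lemma 9.** *Fix $q\ge1$. Each statement holds eventually, for all deterministic initial states.*

1. *$\|f_1(t)\|_q\le c\big(1+(e^{-\alpha t}+h)f_1(0)\big)$ for all $t$.*
2. *For each sufficiently large fixed $a$, $\|(f_i\mu^a)(t)\|_q\le e^{ct}(f_i\mu^a)(0)$ for $i=2,3$ and all $t$.*
3. *For fixed $T,b$, if $f_1(0)\le b$, then $\|f_2(T)\|_q\le c(1+e^{-\alpha T}f_2(0))$. The constant does not depend on $T,b$.*

In item 2 and below, $\mu^a$ denotes a power of $\mu$. If $f_1(0)$ is bounded, then $\mu(t)\to1$ in every $L^q$, by (15) and item 1. In that case $\mu^a$ can be removed from item 2 at the cost of a factor $2$.

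*Proof of Theorem 1(a).* Let $c_1$ be the growth rate in item 2 for $f_3$ and $q=8$. Choose an integer $d_2>c_1/\alpha$. By item 2 and Hölder's inequality, there are $a,c_2$ with
$$\|(f_3f_2^{d_2}\mu^a)(t)\|_4\le e^{c_2t}(f_3f_2^{d_2}\mu^a)(0).$$
Choose an integer $d_1>c_2/\alpha$, and put $\mathcal V=f_1^{d_1}f_2^{d_2}f_3\mu^a$. We claim that for a large fixed $T$, eventually
$$\|\mathcal V_T\|_2\le\tfrac12\mathcal V_0+c_T \tag{16}$$
for every initial state. In the three cases below, $c$ does not depend on $T$.

*Case $f_1(0)\ge e^{\alpha T}$.* Item 1 and Hölder's inequality give $\|\mathcal V_T\|_2\le ce^{(c_2-\alpha d_1)T}\mathcal V_0$.

*Case $f_1(0)<e^{\alpha T}\le f_2(0)$.* Bound each of the four factors of $\mathcal V_T$ in $L^8$. The three items give $\|\mathcal V_T\|_2\le ce^{(c_1-\alpha d_2)T}\mathcal V_0$.

*Case $f_1(0),f_2(0)<e^{\alpha T}$.* Proposition 7 applies. For large $T$, with probability tending to one,
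$$|\Omega_T-I|\le\tfrac12,\qquad|\Psi_T|\le ce^{-2\alpha T}|\Psi_0|+c_T .$$
Since $|\Psi_0|^2\le c(f_2f_3)(0)\le c\mathcal V_0$, on this event $\mathcal V_T\le ce^{-4\alpha T}\mathcal V_0+c_T$. By Lemma 9, $\mathcal V_T/\mathcal V_0$ is bounded in $L^4$. The complementary event thus contributes $o(1)\mathcal V_0$ in $L^2$. This proves (16).

Items 1 and 2 also give $\sup_{t\le T}\|\mathcal V_t\|_2<\infty$ for our random initial data. Iterating (16) yields $\sup_t\|\mathcal V_t\|_2<\infty$ and $\limsup_t\|\mathcal V_t\|_2\le2c_T$. As $|Q|+|Y|\le c\mathcal V$, the mean square error is bounded.

The same bound shows that, for large times and uniformly along the sequence, $(X,\Omega,Y)$ is tight and $(Q,Y)$ is uniformly integrable. Apply Proposition 7 on $[t-T',t]$. Uniformly over bounded initial states, $(\overline\Omega_{T'},\overline\Psi_{T'})-(I,2\kappa U)\to0$ as $T'\to\infty$. Let $t\to\infty$, then pass along the sequence, and then let $T'\to\infty$. This gives $Q_t-P\to0$ and $Y_t-2\kappa U\to0$ in $L^1$, which implies (3). ∎

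### 4.6 Very fast sampling

We now prove Theorem 2, in fixed coordinates. Rotate the outputs so that the first $m$ of them span the range of $CG$. Take these as the first $m$ state coordinates, and choose the remaining coordinates to vanish on the range of $G$. Then
$$G=\begin{bmatrix}G_1\\0\end{bmatrix},\qquad C=\operatorname{diag}(I_m,C_2),$$
with $G_1$ invertible. By Jacobi's identity for minors of an inverse, $\mathcal P_\infty$ is a nonzero multiple of $\det(sI-A_{22})$.

Put $v=\operatorname{tr}Q_{11}+\lambda\operatorname{tr}Q_{22}$. We show that, uniformly over $v_0\le1$,
$$v_1\to0,\qquad\Phi_1\to\operatorname{diag}(0,e^{A_{22}})\qquad\text{in probability.} \tag{17}$$
Lemma 8, with $\mathcal O=\{v\le1\}$ and $\Theta=I$, then gives the theorem.

*Step 1: energy bounds.* Including the arrivals, the drift of $Q$ is $AQ+QA^\top+(1-\frac1M)R-\lambda\Upsilon$, where
$$\Upsilon=KDK^\top+KK^\top/M,\qquad\Upsilon\ge KK^\top,\qquad\Upsilon\ge QC^\top CQ/\|D\| .$$
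In particular $|Q_{21}|^2\le\|D\|\operatorname{tr}\Upsilon_{22}$. Hence $2\lambda\operatorname{tr}(A_{21}Q_{12})\le\frac12\lambda^2\operatorname{tr}\Upsilon_{22}+c(1+v)$. The drift of $v$ is therefore at most $c(1+v)-\lambda\operatorname{tr}\Upsilon_{11}-\frac12\lambda^2\operatorname{tr}\Upsilon_{22}$. For every stopping time $\tau\le1$,
$$\mathbb Ev_\tau+\mathbb E\int_0^1(\lambda\operatorname{tr}\Upsilon_{11}+\lambda^2\operatorname{tr}\Upsilon_{22})\,dt\le c . \tag{18}$$

Let $K_2=(K_{21},K_{22})$. The matrix $CK=I-D^{-1}$ is symmetric, so $0\le K_{11}\le I$ and $K_{12}=(C_2K_{21})^\top$. Thus $KC=\operatorname{diag}(K_{11},0)+O(|K_2|)$. From $K=Q^aC^\top$ we get $K_{11}\le Q_{11}$ and $|K_{22}|\le c\operatorname{tr}Q_{22}$. From $D-I\le\|D\|(I-D^{-1})$ we get $Q_{11}\le\|D\|K_{11}$.

Let $\eta(t)=\Phi_t\eta(0)$ with $|\eta(0)|=1$, and write $\eta=(\eta_1,\eta_2)$. At an arrival,
$$|\eta^+|^2\le|\eta|^2-\eta_1^\top K_{11}\eta_1+c(|K_2|+|K_2|^2)|\eta|^2 . \tag{19}$$
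By (18), the sum of $|K_2|$ over the arrivals in $[0,1]$ has bounded mean. So $\sup|\eta|$ and $\sup v$ are bounded in probability.

Let $\tau$ be the first time that $v$ or $|\eta|$ reaches $b$, capped at $1$. For large $b$, $\mathbb P(\tau<1)$ is uniformly small. From now on constants may depend on $b$. By (18) and (19),
$$\mathbb E\int_0^\tau\Big(\lambda|Q_{11}|^2+\lambda\eta_1^\top K_{11}\eta_1+\lambda^2|Q_{21}|^2+\lambda^2|K_2|^2\Big)dt\le c . \tag{20}$$

*Step 2: an occupation inequality.* Let $u$ be a process in a Euclidean space with drift $\beta_u$, including the compensator of its jumps. Let $\varsigma^2$ be the total variance rate of its continuous martingale part. The function $(\delta^2+|u|^2)^{1/2}$ is convex, and its Hessian is at least $I/(3\delta)$ on $|u|\le\delta$. Itô's formula gives
$$\mathbb E\int_0^\tau\varsigma^21_{|u|\le\delta}\,dt\le6\delta\Big(\mathbb E|u_\tau|+\mathbb E\int_0^\tau|\beta_u|\,dt\Big). \tag{21}$$

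First take $u=Q_{21}$, for which $\varsigma^2=|G_1|^2\operatorname{tr}Q_{22}/M$. We have $|u|\le v/\sqrt\lambda$ and $|\beta_u|\le c|Q|+\lambda(\operatorname{tr}\Upsilon_{11}\operatorname{tr}\Upsilon_{22})^{1/2}$. So the bracket in (21) is $O(\lambda^{-1/2})$. Using (20) on the set $|u|>\delta$ and then optimizing over $\delta$,
$$\mathbb E\int_0^\tau\lambda\operatorname{tr}Q_{22}\,dt\le c\inf_{\delta>0}\big(M\delta\sqrt\lambda+(\lambda\delta)^{-2}\big)\le c(M^2/\lambda)^{1/3}. \tag{22}$$

Next take $u=Z_1^\top\eta_1$, where $Z_1$ consists of the first $m$ rows of $Z$. Now $\varsigma^2\ge\frac12|G_1^\top\eta_1|^2$. Before $\tau$ we have $|u|^2\le c\,\eta_1^\top K_{11}\eta_1$, and the mean jump of $u$ is $Z_1^\top((I-K_{11})^2-I)\eta_1+O(|K_2|)$. Hence
$$|\beta_u|\le c\big(1+\lambda|K_2|+\lambda|Q_{11}|(\eta_1^\top K_{11}\eta_1)^{1/2}\big).$$
By (18) and (20), the bracket in (21) is bounded. Therefore
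$$\mathbb E\int_0^\tau|\eta_1|^2dt\le c\inf_{\delta>0}\big(\delta+\lambda^{-1}\delta^{-2}\big)\le c\lambda^{-1/3}. \tag{23}$$

*Step 3: the limit.* Variation of constants, with (20), (22) and (23), gives
$$\mathbb E\big[|\eta_2(1)-e^{A_{22}}\eta_2(0)|;\tau=1\big]\le c\,\mathbb E\int_0^\tau\big(|\eta_1|+\lambda|K_2||\eta_1|+\lambda\operatorname{tr}Q_{22}\big)dt\to0 .$$
The process $w=v+|\eta_1|^2$ satisfies $\mathbb E\int_0^\tau w\,dt\to0$. Before $\tau$, its drift is at most $c(1+\lambda|K_2|)$. Hence
$$\mathbb E[w_1;\tau=1]\le\mathbb E[w_t;t<\tau]+c\sqrt{1-t}\qquad(t<1).$$
Averaging over $t$ close to $1$ shows that the left side tends to zero. Letting $b\to\infty$ proves (17). ∎

## 5. Conclusions

For the vanilla ensemble filter, a higher sampling rate can require more particles. When $\lambda$ and $M$ are large and $\lambda^{1/(2r)}/M$ converges, the polynomial $\mathcal P_\kappa$ separates bounded error from exponential divergence, apart from borderline roots. The expected empirical covariance stays bounded on both sides, so covariance bounds alone cannot certify the filter.

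Several questions remain open. We have not treated the borderline cases of Theorem 1, or the regime $\lambda\gg M^{2r}$ when $CG$ is not injective. Our divergence results concern moments of every positive order, and we have not proved almost sure divergence.

## Appendix A. Proof of Lemma 5

We use the following standard facts (Kwakernaak and Sivan, 1972). Under controllability and observability, each equation in (2) has a unique positive definite solution. This solution is stabilizing, increases with $R$ and decreases with $\Lambda$. The return difference identity reads
$$\det(sI-\widehat A)\det((\kappa-s)I-\widehat A)=\chi(s)\chi(\kappa-s)\det\big(I+\lambda H(s)H(\kappa-s)^\top\big). \tag{24}$$
The eigenvalues of $\widehat A$ are the roots of (24) with $\operatorname{Re}s<\kappa/2$.

Monotonicity bounds $P$ and $\Pi$ above for $\lambda\ge1$. It also bounds $\lambda\Pi$ below, since $\lambda\Pi$ solves the second equation of (2) with $(R,\Lambda)$ replaced by $(\lambda R,\Lambda/\lambda)$.

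By the Cauchy–Binet formula, the last determinant in (24) equals
$$1+\sum_{j\ge1}\lambda^j\sum_{g\text{ of order }j}g(s)g(\kappa-s).$$
After division by the highest power of $\lambda$, (24) converges to $\mathcal P_\kappa$. So its bounded roots converge to the roots of $\mathcal P_\kappa$.

If $|s|\to\infty$ with $\operatorname{Re}s$ bounded, then $g(\kappa-s)/\overline{g(s)}\to1$ for each nonzero minor $g$. All nonzero terms of the sum then have positive real part, so $s$ is not a root. The unbounded eigenvalues of $\widehat A$ therefore have real parts tending to $-\infty$. This proves that the spectral abscissa tends to $\ell(\kappa)$.

Finally, put $s=\lambda^{1/(2r)}z$ and divide (24) by $\lambda^{n/r}$. The resulting polynomials converge to
$$(-z^2)^n\prod_i\big(1+\sigma_i^2(-z^2)^{-r}\big),$$
which has the same degree. Its nonzero roots lie off the imaginary axis. For each $\sigma_i>0$, those in the left half-plane have real parts $-\sigma_i^{1/r}\sin\frac{(2j-1)\pi}{2r}$, $j=1,\dots,r$. These add up to $-\sigma_i^{1/r}/\sin(\pi/2r)$. Since $\theta=\operatorname{tr}A-\operatorname{tr}\widehat A$, the remaining assertions follow. ∎

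## Appendix B. Proof of Lemma 9

It suffices to treat integers $q\ge2$. We write $\mathcal L$ for the generator. Generator inequalities for nonnegative functions are integrated by localization and Fatou's lemma.

### B.1 Proof of item 1

Let $W\ge0$ and $a\ge0$. Suppose that $Z$ receives Wiener noise with coefficient $M^{-1/2}G'$. Then $f=a+\operatorname{tr}(WQ)$ has drift at most $\operatorname{tr}(WG'G'^\top)$, and variance rate at most $4f\operatorname{tr}(WG'G'^\top)/M$. By Itô's formula, $\|f\|_q$ grows at rate at most $(1+2q/M)\operatorname{tr}(WG'G'^\top)$.

Put $K_0=PC^\top$ and $B_0=I-K_0C$. Then
$$Q^a+(K-K_0)D(K-K_0)^\top=B_0QB_0^\top+K_0K_0^\top .$$
Apply the preceding bound for unit time with $G'=K$, starting from $BZ$. For $M\ge4q$, conditionally on $Z$, this gives
$$\|a+\operatorname{tr}(WQ^+)\|_q\le a+\operatorname{tr}\big(W(Q^a+\tfrac{2q}MKK^\top)\big)\le a+\operatorname{tr}\big(W(B_0QB_0^\top+2K_0K_0^\top)\big).$$

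Now condition on the arrival times. Propagate $W$ backward from $W_t=I$, using $-\dot W=A^\top W+WA$ between arrivals and $W\mapsto B_0^\top WB_0$ at arrivals. The two bounds show that the conditional $L^q$ norm of $\operatorname{tr}Q_t$ is at most $2\mathbb E[|\eta_t|^2\mid N]$, where
$$d\eta=A\eta\,dt+G\,d\omega+K_0(\nu-C\eta)\,dN,\qquad\eta_0\sim\mathcal N(0,Q_0).$$
Hence $\|\operatorname{tr}Q_t\|_q\le2\|\eta_t\|_{2q}^2$.

The drift of $\eta$ is $\widehat A\eta$, and
$$\int_0^\infty e^{\widehat Au}(R+\lambda K_0K_0^\top)e^{\widehat A^\top u}du=P+\kappa U\le cI .$$
Kunita's inequality (Kunita, 2004) bounds the $2q$-th moment of a compensated Poisson integral of $g$ by $c\,\mathbb E[(\int|g|^2)^q+\int|g|^{2q}]$, the integrals being taken against the intensity measure. Applying it to the variation of constants formula gives
$$\|\eta_t\|_{2q}\le c\Big(e^{-\alpha t}\|\eta_0\|_{2q}+1+\sqrt h\,\sup_{u\le t}\|\eta_u\|_{2q}\Big).$$
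Since $h\to0$, the supremum is at most $c(1+\|\eta_0\|_{2q})$. Item 1 follows. ∎

### B.2 Proof of item 2

Define the instantaneous damping rate
$$\widehat\kappa=\big(\operatorname{tr}(\Omega R)+\lambda k\big)/M .$$
We prove that, for fixed $q$ and $a$,
$$\mathcal Lf_i^q\le c(1+\widehat\kappa)f_i^q\quad(i=2,3),\qquad\mathcal L\mu^a\le\big[a(\kappa-\widehat\kappa)+o(1)(1+\widehat\kappa)\big]\mu^a . \tag{25}$$

*Ensemble noise.* Let $f$ be $f_2$, $f_3$ or $e^\psi$. Conjugate the increments of $Q$ and $Y$ that follow the Kalman step by $(\Omega^a)^{1/2}$. The ratio $f^+/f^a$ is a smooth function of these normalized increments. Along the segment joining the two states, this function and its first two derivatives are bounded by a fixed polynomial in their norms and $|(I+\widehat\Delta)^{-1}|$. Taylor's formula and (11) give $\mathbb E(f^+/f^a)^q\le1+ck/M$.

In the same way, by Itô's formula, the ensemble noise between arrivals adds at most $c\operatorname{tr}(\Omega R)f^q/M$ to the drift of $f^q$. For $\mu^a=(e^\psi)^{a/M}$, concavity gives an extra factor $a/M$ in both estimates. These contributions are allowed by (25). It remains to treat the flow and the Kalman step.

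*The function $f_2$.* Lemma 6 gives $LL^\top\le h\Omega$, and hence $JJ^\top\le2h(I+\Omega)$. So
$$f_2^a-f_2=2\langle\Omega-I,JJ^\top\rangle+O(h^2)f_2,$$
and the first term is $O(h)f_2$. After multiplication by $\lambda$, this term cancels the term in $JJ^\top$ from (9). The second-order terms are $O(\lambda h^2)f_2^q=O(f_2^q)$. The terms in $F$ are nonpositive by (5), and $0\le\Omega Q\Omega\le\Omega$ handles the rest.

*The function $f_3$.* Let $g=\operatorname{tr}(LL^\top Y\Omega Y)$, so that $0\le g\le hf_3$. The second formula in (9) gives $\dot f_3\le2\kappa f_3-2\lambda g$. Since $B^\top\Omega^aB\le\Omega+LL^\top$, we have $f_3^a\le f_3+2g+h^2f_3$. The first-order terms cancel again, and the rest is $O(f_3^q)$.

*The function $\psi$.* Along the flow, $\dot\psi=-\operatorname{tr}(Q\dot\Omega)$. Use (9), together with $F^\top\Pi+\Pi F=-(R+\Pi\Lambda\Pi)$, to get
$$\dot\psi=\theta-\operatorname{tr}(\Omega R)-\lambda\operatorname{tr}(J^\top\Pi J)+\kappa\operatorname{tr}\big((\Omega Q)^2\big).$$
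The last term is at most $n\kappa$. At a Kalman step, $\det X^a/\det X=\det D_0/\det D$. Since $I\le D_0\le D$ and $\log x+1/x$ increases on $[1,\infty)$,
$$\psi^a-\psi\le-k+\operatorname{tr}(J^\top\Pi J),\qquad0\le\operatorname{tr}(J^\top\Pi J)\le h .$$
Expanding the exponential produces a second-order term $O(\lambda(k^2+h^2)/M^2)=o(1)(1+\widehat\kappa)$. Since $\theta/M\to\kappa$, this proves (25).

Finally, the Cauchy–Schwarz inequality gives
$$\mathbb E(f_i\mu^a)^q\le\Big(\mathbb Ef_i^{2q}e^{-c\int_0^t\widehat\kappa}\Big)^{1/2}\Big(\mathbb E\mu^{2aq}e^{c\int_0^t\widehat\kappa}\Big)^{1/2},$$
where $c$ is the constant of (25) for the exponent $2q$. For $2aq\ge c+1$, (25) bounds both factors and yields item 2. ∎

### B.3 Proof of item 3

The idea is to absorb the fluctuations of $\widehat\kappa$ into a small rescaling of $\Pi$.

Let $z_t=\int_0^t(\widehat\kappa-\kappa)$. Since $f_1(0)\le b$, we have $\mathbb E\mu_u^a\to1$ for all $u$ and $a$. By (15), (25) and Markov's inequality,
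$$\limsup\mathbb P(z_t-z_u>\delta)\le e^{-a\delta}\qquad(u<t\le T)$$
for every $a$. So these probabilities tend to zero. As $\dot z\ge-\kappa$, a finite grid gives $\sup_{u\le t\le T}(z_t-z_u)\to0$ in probability, uniformly over the initial states.

Fix $\rho\in(0,1)$ with $(e^{3\rho}-1)\kappa\le\alpha$, and put
$$s_t=e^{3\rho}\Big(z_t-\min_{u\le t}z_u\Big),\qquad\gamma_t=e^{-\rho-s_t},\qquad\tau=\inf\{t:s_t=\rho\}.$$
Then $\mathbb P(\tau\le T)\to0$ and $\dot s\ge e^{3\rho}(\widehat\kappa-\kappa)$.

A tilde marks quantities defined with $\gamma\Pi$ in place of $\Pi$. Thus $\widetilde\Omega=(Q+\gamma\Pi)^{-1}$. We have $\Omega\le\widetilde\Omega\le\Omega/\gamma$ and $\widetilde k\le k/\gamma$. Define
$$W_t=e^{\alpha(T-t)}e^{F^\top(T-t)}e^{F(T-t)},\qquad f_t=1+\gamma_t\operatorname{tr}(W_t\widetilde\Omega_t)+\int_t^T\operatorname{tr}(W_u\Lambda)\,du .$$
By (5), $\operatorname{tr}(W\Lambda)=\operatorname{tr}\dot W+\alpha\operatorname{tr}W$. Hence $f_0\le c(1+e^{-\alpha T}\operatorname{tr}\Omega_0)$. We show that $f^q$ is a supermartingale up to $\tau\wedge T$. For a matrix $O$, write $\{O\}=\gamma\operatorname{tr}(W\widetilde\Omega O\widetilde\Omega)$.

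*Flow.* Identity (8), applied to $Q/\gamma$, gives
$$\dot f+\{Q\Lambda Q\}=-\alpha\gamma\operatorname{tr}(W\widetilde\Omega)-(\dot s+\kappa)\{Q\}-(1-\gamma)\{R\}-(\gamma^{-1}-1)\{Q\Lambda Q\}.$$
The right side is at most $-(\alpha+\dot s+\kappa)\{Q\}-(1-\gamma)\{\Sigma\}$.

*Arrivals.* Put $g=\{QC^\top CQ\}+(\widetilde k/M)\{Q\}$. Since $\widetilde J\widetilde J^\top\le2h(I+\widetilde\Omega)$, we have $g\le o(1)f$. For a vector $v$ and $u=\widetilde\Omega^av$,
$$v^\top(\widetilde\Omega^+-\widetilde\Omega)v=v^\top\widetilde J\widetilde D_0^{-1}\widetilde J^\top v-u^\top\Delta u+(\Delta u)^\top\widetilde\Omega^+(\Delta u).$$
The first term is at most $|\widetilde J^\top v|^2$. By (10), $|K^\top u|\le|\widetilde J^\top v|$. The second term therefore has mean at most $|\widetilde J^\top v|^2/M$, and $L^q$ norm at most $cM^{-1/2}|\widetilde J^\top v|(v^\top\widetilde\Omega^av)^{1/2}$.

For the third term, use the norm defined by $\widetilde\Omega^a$. In this norm, $\Delta u$ equals the Gaussian vector $M^{-1/2}K\Xi Z^\top B^\top u$, up to a remainder that is $O(M^{-1/2}|\widetilde J^\top v|)$ in every $L^q$. The Gaussian vector has mean square $(\widetilde k/M)|Z^\top B^\top u|^2$. Also, by (10),
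$$|Z^\top B^\top u|\le|Z^\top\widetilde\Omega v|+\sqrt h\,|\widetilde J^\top v| .$$
By (11), replacing $\widetilde\Omega^a$ by $\widetilde\Omega^+$ changes a quadratic form by a relative amount that is $O(M^{-1/2})$ in every $L^q$. Summing over the columns $v$ of $(\gamma W)^{1/2}$, we obtain
$$\mathbb E(f^+-f)\le(1+o(1))g,\qquad\|f^+-f\|_q\le c\big(g+\sqrt{fg/M}\big)\le o(1)\sqrt{fg}.$$
Consequently $\mathbb E(f^+)^q-f^q\le qf^{q-1}(1+o(1))g$.

*Ensemble noise between arrivals.* The same splitting, applied to $d\zeta\,\widetilde\Omega v$, bounds the additional drift of $f$ by
$$(1+o(1))\,\frac{\operatorname{tr}(\widetilde\Omega R)}M\,\{Q\}+o(1)\{R\}.$$
The variance rate of $f$ is at most $4f\{R\}/M$.

*Conclusion.* Adding the three contributions, the drift of $f^q$ is at most
$$qf^{q-1}\Big[\big((1+o(1))\widehat\kappa/\gamma-\dot s-\kappa-\alpha\big)\{Q\}-\big(1-\gamma-o(1)\big)\{\Sigma\}\Big].$$
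Before $\tau$ we have $e^{-2\rho}\le\gamma\le e^{-\rho}$. The coefficient of $\{Q\}$ is then eventually at most $(e^{3\rho}-1)\kappa-\alpha\le0$, and that of $\{\Sigma\}$ is negative. Hence
$$\|\operatorname{tr}\Omega_T\,1_{\tau>T}\|_q\le c(1+e^{-\alpha T}\operatorname{tr}\Omega_0).$$
This holds for every $q$, and $f_2$ is comparable to $(1+\operatorname{tr}\Omega)^2$. On the event $\tau\le T$, item 2 and the Cauchy–Schwarz inequality give $\|f_2(T)1_{\tau\le T}\|_q\le o(1)f_2(0)$. Together these prove item 3. ∎
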